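\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\RN}{\operatorname{RN}}
\newcommand{\ufp}{\operatorname{ufp}}
\newcommand{\ulp}{\operatorname{ulp}}
\newcommand{\FTS}{\operatorname{FastTwoSum}}
\newcommand{\TS}{\operatorname{TwoSum}}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Complex Double-Word Arithmetic with the Condition Number Moved to Third Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stloukal and J\'ez\'equel proved componentwise relative error bounds with leading term $(\alpha\kappa+\beta)u^2$, $\alpha\ge5$, for complex double-word multiplication and division. Here $u$ is the unit roundoff and $\kappa$ is the condition number of a sum of two products. We show that $\alpha=0$ can be achieved with no more operations than their most accurate variants use. We assume binary arithmetic of precision at least $11$, rounding to nearest even, a fused multiply-add, normalized inputs, and no underflow or overflow. Negations and absolute values are not counted as operations. A branch-free complex multiplication in $72$ operations has componentwise relative error at most $5u^2+700\kappa u^3$, against the earlier $(5\kappa+2)u^2$ at the same count. A complex division in $132$ operations has the bound $14u^2+O(\kappa u^3)$, against $(5\kappa+17.8)u^2$ in $135$ operations. The gain requires a new algorithm: each of the six earlier multiplication variants has $\alpha\ge9/2$, and we prove that $9/2$ is the exact constant for three of them.
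\end{abstract}

\section{Introduction}

A double-word number is a pair of floating-point numbers that stands for their exact sum. Arithmetic on such pairs nearly doubles the working precision, which makes it useful on processors whose wide formats are slow or absent. The real operations have been analysed in detail \cite{JMP,MR,ZA,Yang}. Complex multiplication and division were recently treated by Stloukal and J\'ez\'equel \cite{SJ}.

Each component of a complex product, and each numerator of a complex quotient, has the form $AD+BC$ up to signs and names. Its condition number is
\[
\kappa=\frac{|AD|+|BC|}{|AD+BC|}\ge1 .
\]
The algorithms of \cite{SJ} approximate the two products by double-word numbers and then add them. Cancellation magnifies the errors made in the products, so all the resulting bounds contain a term $\alpha\kappa u^2$. The best one is $(5\kappa+2)u^2$ to leading order, for $36$ operations per component.

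In this paper we remove that term. The assumptions, stated in Section~\ref{sec:prelim}, are binary precision $p\ge11$, rounding to nearest even, a fused multiply-add (FMA), normalized inputs, and no underflow or overflow. Our results are the following.
\begin{itemize}
\item We evaluate $AD+BC$ in $36$ operations and two absolute values, without tests, with relative error at most $5u^2+700\kappa u^3$ (Theorem~\ref{thm:main}). This is smaller than $(5\kappa+2)u^2$ for every $\kappa\ge1$, and it stays below $6u^2$ for $\kappa<1/(700u)$.
\item We give a real double-word division in $18$ operations with relative error at most $3u^2+O(u^3)$. It leads to a complex division in $132$ operations with componentwise error at most $14u^2+O(\kappa u^3)$ (Theorems~\ref{thm:realdiv} and~\ref{thm:div}).
\item For the six multiplication variants of \cite{SJ} themselves, we lower the contribution of the products from $5\kappa u^2$ to $(\frac92\kappa+\frac12)u^2$. We also show that none of them admits a coefficient of $\kappa u^2$ below $9/2$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
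\end{itemize}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:separate} determines what can be proved for the existing algorithms. Sections~\ref{sec:mul} and~\ref{sec:div} present the new multiplication and division, and do not depend on Section~\ref{sec:separate}. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\F$ be the set of binary floating-point numbers of precision $p\ge11$ with unbounded exponent range, and let $u=2^{-p}$. The results apply to IEEE formats when no underflow or overflow occurs. We write $\RN$ for rounding to nearest with ties to even. For $x\ne0$, put $\ufp(x)=2^{\lfloor\log_2|x|\rfloor}$ and $\ulp(x)=2u\ufp(x)$. Both vanish at $0$.

A double-word number $X=x_h+x_\ell$, with $x_h,x_\ell\in\F$, is \emph{normalized} if $x_h=\RN(X)$. Then $|x_\ell|\le u\ufp(x_h)\le u|x_h|$. Capital letters denote double-word numbers and the matching small letters their words.

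An addition, multiplication, division or FMA counts as one operation. Negations and absolute values act only on a sign bit and are not counted. The constants in $O(\cdot)$ are absolute: they do not depend on $p$, on the inputs or on $\kappa$.

Rounding is monotone and odd, and it commutes with scaling by powers of two. We also use these standard facts.
\begin{itemize}
\item[(F1)] $|\RN(x)-x|\le u\ufp(x)\le u\min(|x|,|\RN(x)|)$. If $|x|\le2^k$, then $|\RN(x)-x|\le u2^{k-1}$.
\item[(F2)] Let $\gamma$ be a power of two. If $x\in\gamma\Z$, then $\RN(x)\in\gamma\Z$, and $x\in\F$ provided $|x|\le\gamma/u$. If $x\in\F$ and $|x|\ge\gamma/(2u)$, then $x\in\gamma\Z$.
\item[(F3)] (Sterbenz \cite{Sterbenz}.) If $x,y\in\F$ and $y/2\le x\le2y$, then $x-y\in\F$.
\end{itemize}

\subsection{Error-free transformations}

For $x,y\in\F$, the algorithm $\TS(x,y)$ returns the normalized pair with sum $x+y$ in six operations \cite{Knuth}. The algorithm $\FTS(x,y)$ returns $s=\RN(x+y)$ and $\RN(y-\RN(s-x))$ in three.
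\begin{itemize}
\item[(F4)] If $|x|\ge|y|$, then $\RN(x+y)-x\in\F$ \cite{Dekker}. If $|x|\ge|y|$ or $x\in\ulp(y)\Z$, then $\FTS(x,y)$ returns the normalized pair with sum $x+y$ \cite{Dekker}, \cite[Lemma~3.1]{Yang}.
\item[(F5)] The error $xy-\RN(xy)$ belongs to $\F$, so one FMA computes it exactly.
\end{itemize}

\section{Sums of separately computed products}\label{sec:separate}

\subsection{Algorithms}

In \cite{SJ}, each of $AD$ and $BC$ is computed by DWTimesDW2 \cite{JMP}. On inputs $X,Y$, this algorithm evaluates
\begin{gather*}
\pi_h=\RN(x_hy_h),\qquad \pi_1=x_hy_h-\pi_h,\qquad t=\RN(x_hy_\ell),\\
\pi_2=\RN(t+x_\ell y_h),\qquad \pi_3=\RN(\pi_1+\pi_2).
\end{gather*}
The normalized variant (N) returns $\FTS(\pi_h,\pi_3)$, and the unnormalized variant (U) returns $(\pi_h,\pi_3)$. Both represent $\pi_h+\pi_3$.

The products are then added by one of three algorithms \cite{HLB,ZA}. For summands $X,Y$, let $(s_h,s_\ell)=\TS(x_h,y_h)$ and $(t_h,t_\ell)=\TS(x_\ell,y_\ell)$.
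\begin{itemize}
\item \emph{Sloppy} returns $\FTS(s_h,\RN(s_\ell+t_h))$ and does not compute $t_\ell$.
\item \emph{Accurate} sets $(v_h,v_\ell)=\FTS(s_h,\RN(s_\ell+t_h))$ and returns $\FTS(v_h,\RN(t_\ell+v_\ell))$.
\item \emph{Madd} sets $(v_h,v_\ell)=\FTS(s_h,t_h)$ and returns $\FTS(v_h,\RN(\RN(s_\ell+t_\ell)+v_\ell))$.
\end{itemize}
This gives six variants. In each, the error of the addition is at most
\begin{equation}\label{eq:add}
\varepsilon|X+Y|+\varepsilon'(|X|+|Y|),
\end{equation}
with the following values up to $O(u^3)$ \cite[Sections~3, 4 and~6]{SJ}:
\begin{center}
\begin{tabular}{l|ccc}
 & Sloppy & Accurate & Madd\\ \hline
N & $\varepsilon'=3u^2$ & $\varepsilon=3u^2$ & $\varepsilon=2u^2$\\
U & $\varepsilon'=7u^2$ & $\varepsilon'=5u^2$ & $\varepsilon=3u^2$
\end{tabular}
\end{center}
The parameter not shown is zero. As noted in \cite{SJ}, the entry for Madd/U becomes $4u^2$ if one relies on the revised version of \cite{Yang}. That would change a constant term below, but no coefficient of $\kappa$.

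\subsection{Error analysis}

Muller and Rideau \cite{MR} bounded the relative error of DWTimesDW2 by $5u^2$. We show that the bound is smaller in one direction.

\begin{lemma}\label{lem:asym}
For normalized $X,Y$, we have $\pi_h+\pi_3=XY(1+\theta)$ with
\[
-5u^2-O(u^3)\le\theta\le4u^2+O(u^3).
\]
\end{lemma}

\begin{proof}
The case $XY=0$ is trivial. By symmetry and scaling, let $x_h,y_h\in[1,2)$, so that $|x_\ell|,|y_\ell|\le u$. Let $\epsilon_1,\epsilon_2,\epsilon_3$ be the rounding errors in $t,\pi_2,\pi_3$. Then
\[
E:=\pi_h+\pi_3-XY=\epsilon_1+\epsilon_2+\epsilon_3-x_\ell y_\ell .
\]
Since $XY=x_hy_h(1+O(u))$, it suffices to prove $-5u^2x_hy_h\le E\le4u^2x_hy_h$. We always have $|\epsilon_1|\le u^2$, $|t|\le x_hu$ and $|t+x_\ell y_h|\le(x_h+y_h)u<4u$. Hence $|\epsilon_2|\le2u^2$.

\emph{Case 1: $x_hy_h\ge2$.} Here $|\pi_1+\pi_2|\le6u$, so $|\epsilon_3|\le4u^2$ and $|E|\le8u^2\le4u^2x_hy_h$.

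\emph{Case 2: $x_hy_h<2$.} Here $|\pi_1|\le u$ and $\pi_1\in4u^2\Z$. Also $x_h+y_h\le1+x_hy_h<3$, so $|\pi_2|\le3u$. If $|\pi_2|\ge2u$, then $\pi_2\in4u^2\Z$ and (F2) gives $\epsilon_3=0$. If $|\pi_2|<2u$, then $|\epsilon_2|\le u^2$ and $|\epsilon_3|\le2u^2$. Either way,
\[
|\epsilon_1|+|\epsilon_2|+|\epsilon_3|\le4u^2 .
\]
This proves the lower bound, and the upper bound when $x_\ell y_\ell\ge0$.

Suppose that $x_\ell y_\ell<0$. Then $t$ and $x_\ell y_h$ have opposite signs, so $|t+x_\ell y_h|<2u$ and $|\epsilon_2|\le u^2$. If $|\pi_2|\le u$, then $|\epsilon_3|\le u^2$ and $E\le4u^2$. Otherwise $|t|$ and $|x_\ell y_h|$ differ by more than $u$, and so
\[
|x_\ell|\le|x_\ell y_h|<(x_h-1)u\qquad\text{or}\qquad|y_\ell|\le|t|<(y_h-1)u .
\]
Thus $|x_\ell y_\ell|\le(x_hy_h-1)u^2$, and $E\le(3+x_hy_h)u^2\le4u^2x_hy_h$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $A,B,C,D$ be normalized, with $AD+BC\ne0$. Each of the six variants has relative error at most
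\[
\left(\tfrac92\kappa+\tfrac12\right)u^2+\varepsilon+\kappa\varepsilon'+O(\kappa u^3).
\]
\end{theorem}

\begin{proof}
Write $P=AD$ and $Q=BC$, and let $\hat P,\hat Q$ be the computed products. By Lemma~\ref{lem:asym}, their relative errors lie within $\frac92u^2+O(u^3)$ of $-\frac12u^2$. Therefore
\[
|\hat P+\hat Q-(P+Q)|\le\tfrac12u^2|P+Q|+\left(\tfrac92u^2+O(u^3)\right)(|P|+|Q|).
\]
By \eqref{eq:add}, the addition contributes at most $\varepsilon|P+Q|+(\varepsilon'+O(u^4))(|P|+|Q|)$. Divide by $|P+Q|$.
\end{proof}

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
For every $p\ge11$ there are normalized inputs with $\kappa=\Theta(u^{-1/2})$ on which all six variants have relative error $\left(\frac92+O(u^{1/2})\right)\kappa u^2$. Hence none of them satisfies a bound $(\alpha\kappa+\beta)u^2+O(\kappa u^3)$ with constants $\alpha<9/2$ and $\beta$. The best $\alpha$ is exactly $9/2$ for Accurate/N, Madd/N and Madd/U.
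\end{theorem}

\begin{proof}
Let $i=3\cdot2^{\lfloor p/2\rfloor-1}$ and $j=2^{\lceil p/2\rceil-1}$. Both are multiples of $4$, and $4iju^2=3u$. Also $2iu<1$ and $6ju<1$. Take
\begin{align*}
A&=(1+2u,\ u-3u^2), & D&=(1+2u,\ u-u^2),\\
-B&=(1+2iu,\ 3u^2), & C&=(1+2ju,\ -u+u^2).
\end{align*}
For the product of $A$ and $D$, we find $\pi_h=1+4u$, $\pi_1=4u^2$, and
\begin{align*}
t&=\RN(u+u^2-2u^3)=u,\\
\pi_2&=\RN(2u-u^2-6u^3)=2u-2u^2,\\
\pi_3&=\RN(2u+2u^2)=2u .
\end{align*}
So $\hat P=1+6u$, while $AD=1+6u+5u^2+O(u^3)$.

For the product of $-B$ and $C$, the high words multiply to the midpoint $1+2(i+j)u+3u$. Thus $\pi_h=1+2(i+j)u+4u$, $\pi_1=-u$, and
\begin{align*}
t&=-\RN\bigl(u+(2i-1)u^2-2iu^3\bigr)=-u-(2i-2)u^2,\\
\pi_2&=-\RN\bigl(u+(2i-5)u^2-6ju^3\bigr)=-u-(2i-6)u^2,\\
\pi_3&=-\RN\bigl(2u+(2i-6)u^2\bigr)=-2u-(2i-8)u^2 .
\end{align*}
The exact product is $-BC=1+2(i+j+1)u-(2i-4)u^2+O(u^{5/2})$. Consequently $\hat Q-BC=-4u^2+O(u^{5/2})$.

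In the addition of $\hat P$ and $\hat Q$, (F3) gives $s_\ell=0$. We also have $t_\ell=0$. With normalization, the low word of $\hat P$ is zero. Without it, the low words add up to $4u+(2i-8)u^2\in\F$. Since $|s_h|\ge|t_h|$, all three additions return $\hat P+\hat Q$ exactly.

The absolute error is therefore $9u^2+O(u^{5/2})$. Finally, $|AD|+|BC|=2+O(u^{1/2})$ and $|AD+BC|=\Theta(u^{1/2})$, which gives the stated error. The last assertion follows from Theorem~\ref{thm:upper}, because $\varepsilon'=0$ for those three variants.
\end{proof}

\begin{remark}
The constant in the bound $3u^2+O(u^3)$ of \cite{SJ} for Madd with overlapping inputs cannot be lowered either. Take $X=(2,5u)$ and $Y=(-1+u,\,3u^2-4u^3)$, for which $|x_\ell|=\frac52u|x_h|$. Then $(s_h,s_\ell)=(1,u)$, $(t_h,t_\ell)=(5u,\,3u^2-4u^3)$ and $(v_h,v_\ell)=(1+4u,u)$. The next two roundings give $u+2u^2$ and $2u$. The result is $1+6u$, whereas $X+Y=1+6u+3u^2-4u^3$.
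\end{remark}

\section{Complex double-word multiplication}\label{sec:mul}

\subsection{Algorithm}

Expanding $R=AD+BC$ gives two products of high words, four cross products and two products of low words. Their sizes are at most about $1$, $u$ and $u^2$ times $|AD|+|BC|$. To avoid the term $\kappa u^2$, we must recover the rounding errors made in adding the terms of size $u$.

Algorithm~1 adds these terms into an accumulator that starts at an offset $\sigma_0$ larger than all of them. The successive values of the accumulator then differ by floating-point numbers, and a subtraction and an FMA recover each error. This device comes from Rump \cite{Rump} and, for products, from Ozaki and Koizumi \cite{OK}.

Three further savings bring the count down to $36$.
\begin{itemize}
\item Lines 2 and 3 are $\TS$ with the errors of the high products merged in by FMAs. This leaves two remainders $\delta_1,\delta_2$ instead of three.
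\item Each remainder lies on a coarse grid, so it can share its error recovery with a cross product (line~8).
\item The error of the last cross product is recovered together with the rounding error of $v$ (line~9).
\end{itemize}

\begin{center}
\fbox{\begin{tabular}{rlr}
\multicolumn{2}{l}{\textbf{Algorithm 1.} FusedDWMulAdd$(A,D,B,C)$} & ops\\[2pt]
1 & $f\gets\RN(a_hd_h)$;\quad $g\gets\RN(b_hc_h)$;\quad $m\gets\RN(|f|+|g|)$ & 3\\
2 & $s\gets\RN(f+g)$;\quad $g'\gets\RN(s-f)$;\quad $f'\gets\RN(s-g')$ & 3\\
3 & $\delta_1\gets\RN(a_hd_h-f')$;\quad $\delta_2\gets\RN(b_hc_h-g')$ & 2\\
4 & $\sigma_1\gets\RN(\RN(\sigma_0+\delta_1)+a_hd_\ell)$,\quad where $\sigma_0=16u\cdot m$ & 2\\
5 & $\sigma_2\gets\RN(\RN(\sigma_1+\delta_2)+b_hc_\ell)$ & 2\\
6 & $\sigma_3\gets\RN(\sigma_2+a_\ell d_h)$;\quad $\sigma_4\gets\RN(\sigma_3+b_\ell c_h)$ & 2\\
7 & $v\gets\RN(s+\RN(\sigma_4-\sigma_0))$ & 2\\
8 & $y_1\gets\RN(\RN(\sigma_0-\sigma_1)+\delta_1)$;\quad $y_2\gets\RN(\RN(\sigma_1-\sigma_2)+\delta_2)$ & 4\\
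9 & $y_3\gets\RN(\sigma_2-\sigma_3)$;\quad $y_4\gets\RN(\RN(\sigma_3-\sigma_0)+\RN(s-v))$ & 4\\
10 & $e_1\gets\RN(y_1+a_hd_\ell)$;\quad $e_2\gets\RN(y_2+b_hc_\ell)$ & 2\\
11 & $e_3\gets\RN(y_3+a_\ell d_h)$;\quad $e_4\gets\RN(y_4+b_\ell c_h)$ & 2\\
12 & $w'\gets\RN(\RN(e_3+a_\ell d_\ell)+b_\ell c_\ell)$ & 2\\
13 & $w\gets\RN(\RN(\RN(w'+e_1)+e_2)+e_4)$ & 3\\
14 & \textbf{return} $(z_h,z_\ell)\gets\FTS(v,w)$ & 3
\end{tabular}}
\end{center}

The number $\sigma_0$ belongs to $\F$, but it need not be computed. Each of its four uses is an FMA with factors $\pm16u$ and $m$. The total is $36$ operations.

\subsection{Error analysis}

If $m=0$, every quantity in Algorithm~1 vanishes, and so does $R$. Assume therefore that $m>0$, and put
\[
\phi=a_hd_h,\qquad\psi=b_hc_h,\qquad H=|\phi|+|\psi|,\qquad\gamma=16u^2\ufp(m),\qquad\eta=21u^2m .
\]
Numerical constants below are evaluated with $u\le2^{-11}$. For instance, $H\le(1+u)^2m\le1.001m$. By monotonicity, $|s|\le m\le2h$, where $h=\max(|f|,|g|)$. Since $\gamma/(2u)\le8um<\gamma/u$, (F2) gives two rules.
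\begin{itemize}
\item[(G1)] If $x\in\F$ and $|x|\ge8um$, then $x\in\gamma\Z$.
\item[(G2)] If $x\in\gamma\Z$ and $|x|\le8um$, then $x\in\F$.
\end{itemize}
Let $\omega_1=\ulp(a_h)\ulp(d_h)$ and $\omega_2=\ulp(b_h)\ulp(c_h)$. Each of these, when nonzero, is a power of two that divides $\gamma$. Indeed, $\ufp(a_h)\ufp(d_h)\le|f|\le m$, so $\omega_1\le4u^2\ufp(m)$, and likewise for $\omega_2$.

The first lemma concerns the high words. Define
\[
\tau=f+g-s,\qquad\epsilon_1=\delta_1-(\phi-f'),\qquad\epsilon_2=\delta_2-(\psi-g').
\]

\begin{lemma}\label{lem:high}
The following statements hold.
\begin{enumerate}
\item[(i)] $f'+g'=s$ and $|f-f'|\le|\tau|\le um$.
\item[(ii)] $|\epsilon_1|+|\epsilon_2|\le3u^2|s|$.
\item[(iii)] $s\in\gamma\Z$, and $\delta_k\in\omega_k\Z$ whenever $\omega_k\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $s\in\gamma\Z$. If $|s|\ge m/4$, this is (G1). Otherwise $|f+g|<m/4$, and $h\ge m/2$ forces $|f|,|g|>m/4$. Then $f,g\in\gamma\Z$ by (G1), and $s\in\gamma\Z$ by (F2).

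If $\tau=0$, then $g'=g$ and $f'=f$, and $\epsilon_1=\epsilon_2=0$ by (F5). As $\phi\in\omega_1\Z$ and $\psi\in\omega_2\Z$, (F2) gives (iii).

Let $\tau\ne0$ from now on, and put $U=u\ufp(s)$, so that $|\tau|\le U$. Let $l=\min(|f|,|g|)>0$. By (F3), either $f$ and $g$ have the same sign or $l<h/2$. Hence
\[
|s|\ge\max(h/2,\,l).
\]
The numbers $f$, $g$, $s$ and $\tau$ are multiples of $\ulp(l)$, so $\ulp(l)\le|\tau|\le U$. In line~1, the product of rounded magnitude $l$ therefore has error at most $U/2$. The other product has error at most $u\ufp(h)\le2U$.

\emph{Case 1: $|f|\ge|g|$.} By (F4), $g'=s-f=g-\tau$, and so $f'=f$. Then $\epsilon_1=0$. Since $|\psi-g'|\le3U/2$, (F1) gives $|\epsilon_2|\le uU$.

\emph{Case 2: $|f|<|g|$.} Since $|s|\ge|f|$, (F4) applied to $s$ and $-f$ shows that $f'=s-g'$ exactly. Now $g'=\RN(g-\tau)$ and $g\in\F$, so
\[
|f-f'|=|g'-(g-\tau)|\le|\tau|,\qquad|g-g'|\le2|\tau| .
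\]
Thus $|\phi-f'|\le3U/2$ and $|\psi-g'|\le4U$. By (F1), $|\epsilon_1|\le uU$ and $|\epsilon_2|\le2uU$.

This proves (i) and (ii). In both cases, one of $f',g'$ has magnitude at least $h-2um\ge m/4$ and so lies in $\gamma\Z$. The other does too, because their sum is $s$. As $\omega_k$ divides $\gamma$, (F2) gives (iii).
\end{proof}

The second lemma shows that lines 8 and 9 lose almost nothing. Define the exact quantities
\[
y_1^*=\sigma_0-\sigma_1+\delta_1,\quad y_2^*=\sigma_1-\sigma_2+\delta_2,\quad y_3^*=\sigma_2-\sigma_3,\quad y_4^*=\sigma_3-\sigma_0+s-v,
\]
and the residuals
\[
r_1=y_1^*+a_hd_\ell,\qquad r_2=y_2^*+b_hc_\ell,\qquad r_3=y_3^*+a_\ell d_h,\qquad r_4=y_4^*+b_\ell c_h .
\]

\begin{lemma}\label{lem:acc}
The following statements hold.
\begin{enumerate}
\item[(i)] $v\in\gamma\Z$, $|v|\le1.003m$ and $|s-v|\le5.2um$.
\item[(ii)] $|r_1|,|r_2|\le2\eta$, $|r_3|\le\eta$ and $|r_4|\le\eta+u|v|$.
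\item[(iii)] $y_3=y_3^*$, $y_4=y_4^*$, and $|y_k-y_k^*|\le4u\eta$ for $k=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:high},
\[
\delta_1=(\phi-f)+(f-f')+\epsilon_1,\qquad
\delta_1+\delta_2=(\phi-f)+(\psi-g)+\tau+\epsilon_1+\epsilon_2 .
\]
Both are bounded in magnitude by $uH+um+3u^2m\le2.003um$. The magnitudes of the four cross products add up to at most $2uH\le2.002um$. So every partial sum of the sequence
\[
\delta_1,\quad a_hd_\ell,\quad\delta_2,\quad b_hc_\ell,\quad a_\ell d_h,\quad b_\ell c_h
\]
has magnitude at most $4.01um$.

Lines 4--6 add this sequence to $\sigma_0$ with six roundings, and $6\eta\le0.07um$. We claim that each rounding has error at most $\eta$. If the preceding ones do, then its argument lies within $4.1um$ of $\sigma_0=16um$, so its error is at most $20.1u^2m\le\eta$. The claim follows by induction, and
\[
11.9um\le\sigma_k\le20.1um\qquad(0\le k\le4).
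\]
By (G1), each $\sigma_k$ lies in $\gamma\Z$. By (F3), the difference of any two of them is computed exactly. In particular $y_3=y_3^*$ and $v=\RN(s+\sigma_4-\sigma_0)$.

It follows that $v\in\gamma\Z$ and $|v|\le(1+u)(1+4.1u)m\le1.003m$. Put $\rho=s+\sigma_4-\sigma_0-v$, so that $|\rho|\le u|v|$. Then $|s-v|\le4.1um+|\rho|\le5.2um$, which proves (i).

Up to sign, $r_1$ and $r_2$ are each the sum of two of the six rounding errors, and $r_3$ is one of them. Also $y_4^*=\sigma_3-\sigma_4+\rho$, so $r_4$ is one such error plus $\rho$. This proves (ii).

The numbers $s-v$ and $y_4^*$ lie in $\gamma\Z$, and $|y_4^*|\le|b_\ell c_h|+|r_4|\le2.1um$. By (G2), both are computed exactly, so $y_4=y_4^*$.

It remains to consider $y_1=\RN(y_1^*)$. If $|y_1^*|\le4\eta$, the error is at most $4u\eta$. Otherwise $|a_hd_\ell|\ge|y_1^*|-2\eta>|y_1^*|/2$. Then $\omega_1\ne0$, and since $D$ is normalized,
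\[
|y_1^*|<2|a_hd_\ell|<4u\ufp(a_h)\ufp(d_h)=\omega_1/u .
\]
Moreover $y_1^*\in\omega_1\Z$, because $\sigma_0-\sigma_1\in\gamma\Z$ and $\delta_1\in\omega_1\Z$. By (F2), $y_1=y_1^*$. The same argument applies to $y_2$, with $b_hc_\ell$ and $\omega_2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p\ge11$, let $A,B,C,D$ be normalized, and let $R=AD+BC$. Algorithm~1 returns a normalized double-word number $Z$ such that
\[
|Z-R|\le5u^2|R|+700u^3\bigl(|AD|+|BC|\bigr).
\]
In particular, if $R\ne0$, its relative error is at most $5u^2+700\kappa u^3$.
\end{theorem}

\begin{proof}
The $\sigma_k$ cancel in the sum of the $y_k^*$. With Lemma~\ref{lem:high}(i), this gives
\[
y_1^*+y_2^*+y_3^*+y_4^*=\delta_1+\delta_2+s-v=\phi+\psi+\epsilon_1+\epsilon_2-v .
\]
Adding the six remaining products, we obtain the identity
\begin{equation}\label{eq:identity}
R=v+W-\epsilon_1-\epsilon_2,\qquad W=r_1+r_2+r_3+r_4+a_\ell d_\ell+b_\ell c_\ell .
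\end{equation}
We have $|a_\ell d_\ell|+|b_\ell c_\ell|\le u^2H\le\eta/20$. By Lemma~\ref{lem:acc}, $|W|\le6.05\eta+u|v|\le1.07um$.

Lines 10--13 evaluate $W$, with $r_1$ and $r_2$ each perturbed by at most $4u\eta$. The terms $r_1,r_2,r_3,r_4$ pass through $4,3,6,2$ roundings respectively, and the products of low words through at most $5$. We have $(1+u)^k-1\le1.002ku$ for $k\le6$, and $(1+u)^4\le1.002$. Therefore
\begin{align}
|w-W|&\le1.002\,u\eta\left(4\cdot2+3\cdot2+6+2+\tfrac5{20}+2\cdot4\right)+(2u+u^2)\,u|v|\notag\\
&\le2u^2|v|+639u^3m .\label{eq:w}
\end{align}
In particular $|w|\le2um$, so $\ulp(w)\le4u^2m<\gamma$. As $v\in\gamma\Z$, (F4) applies to line~14. Hence $Z$ is normalized and equals $v+w$.

By \eqref{eq:identity}, $|v|\le|R|+1.07um+3u^2m\le|R|+1.1um$. Lemma~\ref{lem:acc}(i) then gives $|s|\le|R|+6.3um$. Combining \eqref{eq:identity}, \eqref{eq:w} and Lemma~\ref{lem:high}(ii),
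\[
|Z-R|\le2u^2|v|+3u^2|s|+639u^3m\le5u^2|R|+661u^3m .
\]
Finally,
\[
m\le(1+u)^2H\le\frac{(1+u)^2}{(1-u)^2}\bigl(|AD|+|BC|\bigr)\le1.002\bigl(|AD|+|BC|\bigr).\qedhere
\]
\end{proof}

Applying Algorithm~1 to $AC+(-B)D$ and to $AD+BC$ gives the complex product.

\begin{corollary}\label{cor:mul}
For $p\ge11$ and normalized $A,B,C,D$, the product $(A+iB)(C+iD)$ can be computed in $72$ operations and four absolute values, without tests. Each nonzero component has relative error at most $5u^2+700\kappa u^3$, where $\kappa$ is the condition number of that component.
\end{corollary}

\subsection{Comparison of error bounds and operation counts}

Table~\ref{tab:mul} collects the bounds. Since $700u<0.35$, the bound of Corollary~\ref{cor:mul} is below every other entry for all $\kappa\ge1$. It is less than $6u^2$ for $\kappa\le2\cdot10^4$ with binary32 words, and for $\kappa\le10^{13}$ with binary64 words. As $\kappa\to\infty$, the ratio of $(5\kappa+2)u^2$ to the new bound tends to $1/(140u)$. This is about $1.2\cdot10^5$ for binary32 and $6\cdot10^{13}$ for binary64.

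\begin{table}[ht]
\centering
\caption{Complex multiplication: componentwise relative error bounds in units of $u^2$. The first six rows omit terms that are $O(\kappa u)$ in these units. The last row omits nothing.}\label{tab:mul}
\medskip
\begin{tabular}{|l|c|c|c|}\hline
variant & operations & bound in \cite{SJ} & bound proved here\\ \hline
Sloppy/U & 42 & $12\kappa$ & $11.5\kappa+0.5$\\
Sloppy/N & 54 & $8\kappa$ & $7.5\kappa+0.5$\\
Accurate/U & 60 & $10\kappa$ & $9.5\kappa+0.5$\\
Madd/U & 60 & $5\kappa+3$ & $4.5\kappa+3.5$\\
Accurate/N & 72 & $5\kappa+3$ & $4.5\kappa+3.5$\\
Madd/N & 72 & $5\kappa+2$ & $4.5\kappa+2.5$\\ \hline
Algorithm 1 & 72 & & $5+700\kappa u$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
It is observed in \cite{SJ} that the two components cannot both be ill-conditioned. In fact $AD+BC$ involves no cancellation if $ABCD\ge0$, and $AC-BD$ involves none if $ABCD\le0$. If a sign test is allowed, that component can be computed by Sloppy/U, with error at most $12u^2+O(u^3)$, and the other by Algorithm~1. The term $\kappa u^2$ is then avoided in $21+36=57$ operations.
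\end{remark}

\section{Complex double-word division}\label{sec:div}

\subsection{Algorithm}

For $C+iD\ne0$, we evaluate
\[
\frac{A+iB}{C+iD}=\frac{AC+BD}{C^2+D^2}+i\,\frac{BC-AD}{C^2+D^2}
\]
in three steps.
\begin{enumerate}
\item Compute both numerators by Algorithm~1, in $72$ operations.
\item Compute the denominator as in \cite[Section~7]{SJ}, by two normalized double-word squarings and a Sloppy addition. As shown there, this takes $25$ operations and gives a normalized result with relative error at most $6u^2+O(u^3)$.
\item Compute both quotients by Algorithm~2 below. The reciprocal $\iota$ is shared, so this takes $35$ operations.
\end{enumerate}
The total is $132$ operations. Algorithm~2 is long division with three quotient words, as in the QD library \cite{HLB}. We arrange it so that only two roundings contribute at order $u^2$.

\begin{center}
\fbox{\begin{tabular}{rlr}
\multicolumn{2}{l}{\textbf{Algorithm 2.} DWLongDiv$(X,Y)$} & ops\\[2pt]
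1 & $\iota\gets\RN(1/y_h)$;\quad $t\gets\RN(x_h/y_h)$ & 2\\
2 & $r\gets\RN(x_h-ty_h)$;\quad $k\gets\RN(x_\ell-ty_\ell)$ & 2\\
3 & $(r_h,r_\ell)\gets\FTS(r,k)$ & 3\\
4 & $t'\gets\RN(r_h\iota)$ & 1\\
5 & $r'\gets\RN(\RN(\RN(r_h-t'y_h)+r_\ell)-t'y_\ell)$ & 3\\
6 & $(q_h,q_\ell)\gets\FTS(t,t')$ & 3\\
7 & $w\gets\RN(q_\ell+r'\iota)$ & 1\\
8 & \textbf{return} $(z_h,z_\ell)\gets\FTS(q_h,w)$ & 3
\end{tabular}}
\end{center}

\subsection{Error analysis}

\begin{theorem}\label{thm:realdiv}
Let $p\ge11$ and let $X,Y$ be normalized, with $Y\ne0$. Algorithm~2 takes $18$ operations and returns a normalized $Z$ with $|Z-X/Y|\le(3u^2+O(u^3))\,|X/Y|$.
\end{theorem}

\begin{proof}
The case $X=0$ is trivial. By symmetry and scaling, let $x_h,y_h\in[1,2)$. We first show that $r$ and line~3 are exact.

\emph{Case 1: $x_h\ge y_h$.} Then $1\le t<2$. The number $x_h-ty_h$ lies in $4u^2\Z$ and has magnitude at most $uy_h<2u$, so it equals $r$. Also $|k|\le3u$, whence $\ulp(k)\le4u^2$ and (F4) applies.

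\emph{Case 2: $x_h<y_h$.} Then $1/2\le t\le1-u$. The number $x_h-ty_h$ lies in $2u^2\Z$ and has magnitude less than $u$, so it equals $r$. Moreover
\[
|x_\ell-ty_\ell|\le2u-u^2,
\]
and equality would require $t=1-u$ and $|x_\ell|=|y_\ell|=u$. Since ties go to even, the second condition forces $x_h,y_h\in4u\Z$. Then $y_h-x_h\ge4u$ and $t\le1-2u$, a contradiction. So the inequality is strict and $|k|<2u$. Hence $\ulp(k)\le2u^2$ and (F4) applies.

Let $\epsilon=k-(x_\ell-ty_\ell)$. We have shown that
\[
r_h+r_\ell=X-tY+\epsilon,\qquad|\epsilon|\le u\bigl(|x_\ell|+t|y_\ell|\bigr)\le(2u^2+O(u^3))X .
\]
In both cases $|r_h|\le5u$, and so $|t'|\le5u<t$. Line~6 is therefore exact. The three terms summed in line~5 satisfy
\[
|r_h-t'y_h|\le10.1u^2,\qquad|r_\ell|\le5u^2,\qquad|t'y_\ell|\le5u^2 .
\]
Thus $|r'|\le21u^2$ and $r'=X-(t+t')Y+\epsilon+O(u^3)$. Since $\iota=(1+O(u))/Y$,
\[
q_h+q_\ell+r'\iota=X/Y+\epsilon/Y+O(u^3).
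\]
The rounding in line~7 has error at most $u(|q_\ell|+21u^2)\le(u^2+O(u^3))X/Y$. Finally $|w|\le3u<q_h$, so line~8 is exact and its result is normalized. As $X/Y\ge1/3$, the errors add up to at most $(3u^2+O(u^3))X/Y$.
\end{proof}

\begin{theorem}\label{thm:div}
Let $p\ge11$ and let $A,B,C,D$ be normalized, with $C+iD\ne0$. The complex division above takes $132$ operations and four absolute values, without tests. Each nonzero component has relative error at most $14u^2+O(\kappa u^3)$, where $\kappa$ is the condition number of its numerator.
\end{theorem}

\begin{proof}
The computed numerator and denominator are normalized, so Theorem~\ref{thm:realdiv} applies. The computed component is the exact one multiplied by
\[
\frac{(1+\theta_N)(1+\theta_Q)}{1+\theta_D},
\]
where $|\theta_N|\le5u^2+700\kappa u^3$, $|\theta_Q|\le3u^2+O(u^3)$ and $|\theta_D|\le6u^2+O(u^3)$. The relative error is therefore at most
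\[
(1+5u^2+700\kappa u^3)\bigl(1+9u^2+O(u^3)\bigr)-1=14u^2+O(\kappa u^3).\qedhere
\]
\end{proof}

\subsection{Comparison of error bounds and operation counts}

Table~\ref{tab:div} compares Theorem~\ref{thm:div} with the cheapest variant of \cite{SJ} and with its most accurate variant for each real division algorithm. The real divisions used there, DWDivDW2 and DWDivDW3, have leading error terms $15u^2$ and $9.8u^2$. Algorithm~2 has the operation count of the former and the leading term $3u^2$. Even at $\kappa=1$, the leading term for complex division falls from $22.8u^2$ to $14u^2$.

\begin{table}[ht]
\centering
\caption{Complex division: componentwise relative error bounds in units of $u^2$. The first three rows are the leading-order bounds of \cite{SJ}.}\label{tab:div}
\medskip
\begin{tabular}{|l|c|c|}\hline
variant & operations & bound\\ \hline
Sloppy/U, DWDivDW2 & 97 & $12\kappa+25$\\
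Madd/N, DWDivDW2 & 133 & $5\kappa+23$\\
Madd/N, DWDivDW3 & 135 & $5\kappa+17.8$\\ \hline
Algorithms 1 and 2 & 132 & $14+O(\kappa u)$\\ \hline
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

\subsection{Sums of two products and complex multiplication}

When $a,b,c,d$ are single floating-point numbers, Kahan's algorithm evaluates $ad+bc$ with relative error at most $2u$, whatever the cancellation \cite{JLM}. Graillat, Muller and Ogita obtain the correctly rounded result \cite{GMO}. These methods use the fact that each product is exactly a double-word number, which fails for double-word operands. Lef\`evre and Muller \cite{LM} give normwise bounds for complex products in which one operand has double-word parts. The componentwise bounds for two double-word operands in \cite{SJ} are the closest earlier results.

\subsection{Expansions and repeated compensation}

The shape of the bound in Theorem~\ref{thm:main} is familiar from the $K$-fold algorithms of Ogita, Rump and Oishi \cite{ORO}. Shewchuk's expansions \cite{Shewchuk} even evaluate $AD+BC$ exactly. What is new here is the cost. Splitting $AD+BC$ into sixteen floating-point terms and making just one $\TS$ pass over them already takes $106$ operations. For the related expression $XY+C$ in double-word arithmetic, Kouya \cite{Kouya} gives a branch-free algorithm with a bound of this shape in $194$ operations.

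\subsection{Accumulation with an offset}

Rump \cite{Rump} starts a running sum at a large offset so that its rounding errors can be extracted cheaply. Ozaki and Koizumi \cite{OK} combine a shift with an FMA-based extraction for matrix products. Algorithm~1 applies this idea only to the terms of relative size $u$, with an offset obtained from the high products. It then shares the extractions as described in Section~\ref{sec:mul}.

\section{Conclusion}\label{sec:conclusion}

All six multiplication variants of \cite{SJ} can make relative errors of about $\frac92\kappa u^2$, and for three of them this constant is exact. Evaluating the sum of products as a whole removes the term $\kappa u^2$ from complex multiplication and division. It takes no more arithmetic operations than the most accurate of the earlier variants.

The new bounds still depend on $\kappa$ at order $u^3$, and we do not claim that the constants $5$, $14$ and $700$ are optimal. Our comparisons are by operation count only; we have not implemented or timed the algorithms. It would be interesting to know how few operations suffice for a relative error $O(u^2)$ with no dependence on $\kappa$ at all.

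\end{document}
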